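# Sharp Cost Bounds for Crowdsourcing with Unsure Option

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unsure option improves the labels that a crowd returns, but every abstention uses up budget. Ding and Zhou gave a sufficient condition for a threshold to reduce the cost, in terms of the mean, the variance and a tail ratio of worker ability. We replace it by a necessary and sufficient condition without the tail ratio, and give the optimal threshold in closed form. For confidence thresholds chosen from $k$ moments, we determine the optimal order of the cost for every $k$. The exponent is governed by $\sum_{i=1}^{k-1}1/i!$, and no fixed number of moments matches full knowledge of the crowd. Finally, we show that randomized thresholds computed from two moments attain the exact minimax error exponent among all adaptive threshold mechanisms.

## 1 Introduction

Crowdsourcing obtains accurate labels by aggregating many cheap and noisy ones. Allowing workers to answer "unsure" raises the quality of the labels, but lowers their number when abstentions are paid. The requester must decide whether to offer this option and where to put the threshold. Usually only a few statistics of the crowd are available for this decision.

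Ding and Zhou (2016) studied this problem for a crowd whose ability has mean $\mu$ and variance $\sigma^2$. Their main theorem bounds the leading term of the cost by a quantity of order
$$\frac{1+\gamma}{\sigma^2(2\sigma^2+2\mu-1)^2},$$
where $\gamma$ is a ratio of two tail probabilities. The moments do not control $\gamma$, which can be infinite, and there is no matching lower bound.

We determine what the moments can guarantee. First, we find the best fixed threshold and its exact worst-case error exponent (Theorem 1). Under the assumptions of Ding and Zhou, the cost term becomes at most $2/(4\sigma^2+2\mu-1)^2$. Second, for thresholds on confidence, we find the optimal order of the cost when $k$ moments are known (Theorem 2). This gives polynomial savings on crowds where the earlier mean–variance bounds give at most a constant factor. Third, we give a randomized mechanism that improves on fixed thresholds and is minimax optimal even against adaptive mechanisms that know the crowd (Theorem 3).

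Section 2 reviews related work and Section 3 sets up the model. Sections 4 and 5 analyze the quality ensured and unsure mechanisms. Section 6 treats online mechanisms, Section 7 gives numerical examples, and Section 8 concludes.

## 2 Related Work

Shah and Zhou (2015) design payments that make workers skip honestly, and Li et al. (2016) study aggregation with a reject option. Gao et al. (2016) compute exact error exponents without abstention.

The closest recent work is Karge (2026). It gives the exact exponent of majority voting under a given participation rule. For a known ability distribution, it shows that the best rule is a threshold at half the log-odds of the participants. It also analyzes the rule that admits workers who answer one gold question correctly, whose exponent depends only on $\mu$ and $\sigma^2$. We use the same Chernoff calculation. When abilities are unrestricted, the second term in our Theorem 1 is the value of that one-question rule. Theorem 1 adds the converse, a single threshold that works for the whole moment class, and the dependence on the lowest ability. Theorems 2 and 3 obtain better guarantees than this value.

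In distributed testing of two known distributions, quantization loses a logarithmic factor in the worst case (Bhatt et al., 2021; Pensia et al., 2022), and sequential interaction saves at most a constant factor (Kazemi et al., 2025). The logarithm in Section 6 is the same phenomenon, and Lemma 2 uses the product bound on affinities found in the last paper. For the unsure option we obtain the exact worst-case value, and attain it without knowing the distribution.

Several tools come from moment problems. The bound (5) below is a classical stop-loss bound (see Hürlimann, 2008). Playing a random threshold against a distribution that equalizes the thresholds is an idea from robust pricing (Kos and Messner, 2015; Carrasco et al., 2018). Cristi et al. (2026) hide good prices using distributions with identical moments. In our bounded setting the loss is a definite power, which we compute.

## 3 Problem Formulation

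We use the model of Ding and Zhou. A task has a label $y\in\{-1,1\}$. Workers are drawn independently, and a worker of **ability** $\theta$ is correct with probability $\theta$. Every drawn worker costs $1$, whether or not a label is accepted.

Ability has mean $\mu>1/2$ and variance $\sigma^2>0$, and is at least a **floor** $\ell\in[0,1/2]$. The choice $\ell=0$ imposes no restriction, and Ding and Zhou assume $\ell=\mu-1/2$. Put
$$X=2\theta-1,\qquad a=1-2\ell,\qquad b=2\mu-1,\qquad v=4\sigma^2,\qquad s=b^2+v .$$
Let $\mathcal A$ be the class of laws of $X$ on $[-a,1]$ with mean $b$ and variance $v$. We assume it is nonempty, which means $v\le(a+b)(1-b)$.

An **acceptance rule** accepts a worker's label with probability $w(X)\in[0,1]$. The **quality ensured mechanism** with threshold $T$ is the rule $w=\mathbb I(X\ge t)$, where $t=2T-1$. We also call $t$ the threshold. Except in Section 6, accepted labels are aggregated by majority voting. Ties count as errors.

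Let $Z$ be $1$ for an accepted correct label, $-1$ for an accepted wrong label, and $0$ otherwise. Write $p=\Pr(Z=1)$, $q=\Pr(Z=-1)$, $\eta=p+q$ and $M=p-q$. The **gain** of the rule is
$$G=(\sqrt p-\sqrt q)_+^2 .$$
Let $h(x)=1-\sqrt{1-x^2}$, so that $x^2/2\le h(x)\le x^2$. If $M>0$, then $G=\eta\,h(M/\eta)\ge M^2/(2\eta)$. Simple aggregation, which accepts everyone, has gain $h(b)$.

For $0\le t<1$ define
$$\psi(t)=\frac{2t}{1-t^2},\qquad \lambda(t)=\log\frac{1+t}{1-t},\qquad \pi(t)=\mathbb E(X-t)_+ .$$
The next two lemmas are standard calculations. They show that the gain determines the cost.

**Lemma 1.** *We have*
$$\mathbb E e^{-\lambda(t)Z}=1-\psi(t)(M-t\eta),\qquad G=\sup_{0\le t<1}\psi(t)(M-t\eta).\tag{1}$$
*In particular $h(x)=\sup_t\psi(t)(x-t)$ for $x\in[0,1]$. For $x<1$ the supremum is attained at $t=x/(1+\sqrt{1-x^2})$.*

*Proof.* Substitution gives $p(1-e^{-\lambda})+q(1-e^{\lambda})=\psi(t)(M-t\eta)$. If $p>q$, the left side is maximized at $e^\lambda=\sqrt{p/q}$, as a limit when $q=0$. Otherwise its maximum over $\lambda\ge0$ is at $\lambda=0$. The last claims are the case $\eta=1$, $M=x$. ∎

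**Lemma 2.** *(i) With $m$ workers, majority voting errs with probability at most $(1-G)^m$.*

*(ii) Suppose that each worker's rule is chosen, possibly at random and from earlier responses, among rules with $p\ge q$ and $G\le g<1$. Then every estimator of $y$ based on the responses has, for some $y$, error probability at least*
$$\tfrac12(1-g)^m\exp\Big(-\sqrt{2mg/(1-g)}\Big).$$

*Proof.* Part (i) follows from Markov's inequality and (1).

For (ii), fix the requester's random seed and bound the error averaged over $y$. Let $P_\pm$ be the laws of the responses $o_i\in\{-1,0,1\}$ under $y=\pm1$. Let $R$ be the law under which, given the past, $o_i$ equals each of $\pm1$ with probability $\sqrt{p_iq_i}/(1-G_i)$. Then $\sqrt{P_+P_-}=R\prod_i(1-G_i)$.

On the support of $R$, the log-likelihood ratio is $\Lambda=\sum_{i:o_i\ne0}o_i\log(p_i/q_i)$. The average error is at least
$$\tfrac12\sum\min(P_+,P_-)\ge\tfrac12(1-g)^m\,\mathbb E_R e^{-|\Lambda|/2}.$$
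Under $R$ the increments of $\Lambda$ have conditional mean zero. Since $\sinh^2u\ge u^2$, we have $\sqrt{pq}\log^2(p/q)\le4(\sqrt p-\sqrt q)^2$. Hence $\mathbb E_R\Lambda^2\le8mg/(1-g)$, and Jensen's inequality finishes the proof. ∎

Thus $\lceil G^{-1}\log(1/\delta)\rceil$ workers suffice for error $\delta$. For $0<G<1$, the least sufficient budget is $(1+o(1))\log(1/\delta)/\log\frac1{1-G}$ as $\delta\to0$.

**Definition 1.** A rule is **$\alpha$-effective** on a crowd if $1/(2G)\le b^{-\alpha}$.

Ding and Zhou define this notion with $1/(t^2\eta)$ in place of $1/(2G)$. Their quantity is an upper bound on ours, because $M\ge t\eta$. Corollary 1 improves their theorem under both definitions.

## 4 Analysis on the Quality Ensured Mechanisms

We first reduce the choice of a rule to a problem in one variable.

**Lemma 3.** *The threshold $t\in[0,1)$ has gain at least $\psi(t)\pi(t)$. Conversely, for every convex class $\mathcal C$ of laws and every acceptance rule,*
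$$\inf_{\mathcal C}G\le\sup_{0\le t<1}\psi(t)\inf_{\mathcal C}\pi(t).$$

*Proof.* For any rule, $M-t\eta=\mathbb E[w(X)(X-t)]\le\pi(t)$, with equality for the threshold $t$. Together with (1), this proves the first claim.

Now fix $w$. The closure $K$ of the set of pairs $(p,q)$ arising from $\mathcal C$ is compact and convex. The function $p(1-e^{-\lambda})+q(1-e^\lambda)$ is continuous, linear on $K$, and concave in $\lambda\ge0$. Under these conditions, Sion's minimax theorem (Sion, 1958) allows $\min_K$ and $\sup_\lambda$ to be exchanged. Since $G$ is continuous in $(p,q)$, we get $\inf_{\mathcal C}G=\sup_t\psi(t)\inf_{\mathcal C}(M-t\eta)$. ∎

**Theorem 1.** *Let*
$$\omega=\frac{a+b}{1+a},\qquad x^*=b+\frac{v}{a+b},\qquad V=\max\{h(b),\ \omega\,h(x^*)\}.\tag{2}$$
*Set $\bar\theta=\mu+\sigma^2/(\mu-\ell)$ if the second term in the maximum is larger, and $\bar\theta=\mu$ otherwise. Then the quality ensured mechanism with*
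$$T=\frac{\sqrt{\bar\theta}}{\sqrt{\bar\theta}+\sqrt{1-\bar\theta}}\tag{3}$$
*has gain at least $V$ on every crowd in $\mathcal A$. Every acceptance rule has $\inf_{\mathcal A}G\le V$. Hence some threshold is $\alpha$-effective on all of $\mathcal A$ if and only if*
$$\frac1{2V}\le\frac1{(2\mu-1)^\alpha}.\tag{4}$$

*Proof.* We claim that for $0\le t<1$,
$$\min_{\mathcal A}\pi(t)=\max\{0,\ b-t,\ \omega(x^*-t)\}.\tag{5}$$
For the lower bound, use $\pi(t)\ge\mathbb E[w(X)(X-t)]$ with $w=0$, $w=1$ and $w(x)=(x+a)/(1+a)$, and note that
$$\mathbb E[(X+a)(X-t)]=v+(a+b)(b-t)=(a+b)(x^*-t).\tag{6}$$
For attainment, let $x_*=b-v/(1-b)$, so that $-a\le x_*<b<x^*\le1$.

- If $t\le x_*$, the law on $\{x_*,1\}$ with mean $b$ is in $\mathcal A$ and has $\pi(t)=b-t$.
- If $t\ge x^*$, the law on $\{-a,x^*\}$ with mean $b$ is in $\mathcal A$ and has $\pi(t)=0$.
- If $x_*<t<x^*$, give the points $-a,t,1$ the masses
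$$\frac{(1-b)(t-x_*)}{(t+a)(1+a)},\qquad\frac{(a+b)(1-b)-v}{(t+a)(1-t)},\qquad\frac{\omega(x^*-t)}{1-t}.$$
These are nonnegative. They are the expectations of the three Lagrange basis polynomials under any law in $\mathcal A$, so they define a law in $\mathcal A$. It has $\pi(t)=\omega(x^*-t)$.

This proves (5). Lemma 1 now gives $\sup_t\psi(t)\min_{\mathcal A}\pi(t)=V$. When $\bar\theta<1$, the supremum is attained at the threshold (3), so Lemma 3 gives both claims. When $\bar\theta=1$, we have $x^*=1$, and $\mathcal A$ consists of one law on $\{-a,1\}$. The threshold $T=1$ then has gain $\omega=V$. ∎

To compare with Ding and Zhou, take $\ell=\mu-1/2$ and put
$$\Delta=\frac{(1+\sqrt{1-4\sigma^2})^2}{\sqrt3\,\sigma^2(2\sigma^2+2\mu-1)^2},\qquad r_0=\tfrac12\sqrt{1-\sqrt{1-4\sigma^2}},\qquad\gamma=\frac{\Pr(\theta\le\mu-r_0)}{\Pr(\theta\ge\mu+r_0)} .$$
Their Theorem 1 says that $T=\mu+r_0$ satisfies $1/(t^2\eta)\le(1+\gamma)\Delta$.

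**Corollary 1.** *Let $\ell=\mu-1/2$. Then*
$$\frac1{2V}\le\frac{2}{(4\sigma^2+2\mu-1)^2}\le2\sqrt3\,\sigma^2\Delta<\Delta .$$
*Moreover, the threshold $t=2(b+v)/3$ satisfies $1/(t^2\eta)\le\Delta$ on every crowd in $\mathcal A$.*

*Proof.* Here $a+b=1$ and $\omega\ge1/2$. Write $x=x^*=b+v$. Then $V\ge x^2/4$ and $\Delta\ge1/(\sqrt3\sigma^2x^2)$, which gives the first claim.

For $t=2x/3$, equation (5) gives $(1-t)\eta\ge\pi(t)\ge x/6$. The AM–GM inequality gives $v(x-v/2)^2\le8x^3/27$. Also $(1+\sqrt{1-v})^2\ge2-x\ge\sqrt3(1-t)$. Therefore
$$\frac1\Delta=\frac{\sqrt3\,v(x-v/2)^2}{4(1+\sqrt{1-v})^2}\le\frac{2x^3}{27(1-t)}\le t^2\eta .\qquad∎$$

Removing $\gamma$ requires changing the threshold. If $\sigma^2<1/8$, then $2r_0\ge\sqrt{v/2}>v$, so $T=\mu+r_0$ rejects every worker of the crowd on $\{-a,x^*\}$.

The calculation in Ding and Zhou's proof supports a stronger statement than the printed one, with $2\sigma$ in place of $2\sigma^2$ inside the bracket of $\Delta$. Since $\sigma(2\sigma+b)\le(b+v)/2$, both versions satisfy
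$$\Delta\ge\frac{4(1+\sqrt{1-v})^2}{\sqrt3\,(b+v)^2}.\tag{7}$$
So $1/(2V)$ is smaller than the stronger version too, even with $\gamma=0$.

## 5 Analysis on the Unsure Mechanisms

Each worker now also has a **confidence** $c\in[1/2,1]$, and is correct with probability $\theta$ given $(\theta,c)$. Under an **unsure mechanism**, the worker answers only if $Y=2c-1\ge t$. We assume that for some $\kappa\in(0,1]$,
$$\mathbb E[X\,\mathbb I(Y\ge t)]\ge\kappa\,\mathbb E[Y\,\mathbb I(Y\ge t)]\qquad\text{for all }t\in[0,1].\tag{8}$$
That is, the workers above any threshold overstate their average advantage by a factor of at most $1/\kappa$. Calibrated workers, with $\mathbb E[\theta\mid c]=c$, have $\kappa=1$.

Condition (8) is a different hypothesis from the correlation conditions in Theorem 2 of Ding and Zhou, and we use no testing stage. The special case $c=\theta$ is the quality ensured mechanism with $\ell=1/2$.

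In this section $s_j=\mathbb EY^j$, and $b=s_1$, $s=s_2$ and $\pi$ refer to $Y$. We assume $b^2<s\le b$. The requester knows $s_1,\dots,s_k$ for some $k\ge2$. Put
$$F_k=\sum_{i=1}^{k-1}\frac1{i!}.$$
The next lemma is the source of the factorials.

**Lemma 4.** *For positive $u_1,\dots,u_k$ and $1\le j<k$, define $D_j$ by*
$$e^{-D_j}=\frac{u_j}{u_{j+1}}\prod_{i=2}^{j}\frac{u_i}{u_{j+1}} .$$
*(i) There are weights $\chi_j\ge0$ summing to $1$ such that*
$$\sum_j\chi_jD_j=\frac{\log(u_k/u_1)}{F_k},\qquad\sum_j\chi_j\log(j+2)\le\log3+\frac34 .$$
*(ii) If $u_{j+1}/u_j=e^{L/j!}$ for all $j$, then $D_j=L$ for all $j$.*

*Proof.* Let $d_j=\log(u_{j+1}/u_j)$ and $d_0=D_0=0$. Then $D_j=d_j+\sum_{i=1}^j(i-1)d_i$, so
$$D_j-D_{j-1}=jd_j-d_{j-1}.$$
This gives (ii).

For (i), let $S_j=\sum_{i=j}^{k-1}(j-1)!/i!=\frac1j+\frac1{j(j+1)}+\cdots$, with $S_k=0$. These numbers decrease from $S_1=F_k$. They satisfy $jS_j-S_{j+1}=1$, and $S_j\le1/(j-1)$ for $j\ge2$. Set $\chi_j=(S_j-S_{j+1})/F_k$. Summation by parts gives
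$$F_k\sum_j\chi_jD_j=\sum_jS_j(jd_j-d_{j-1})=\sum_jd_j .$$
In the same way, since $F_k\ge1$,
$$\sum_j\chi_j\log(j+2)=\log3+\sum_{j=2}^{k-1}\frac{S_j}{F_k}\log\frac{j+2}{j+1}\le\log3+\sum_{j\ge2}\frac1{j^2-1}=\log 3+\frac34 .\qquad∎$$

**Theorem 2.** *Let $\Phi_k=s\,(s/b)^{1/F_k}$.*

*(1) There is an explicit threshold, depending only on $s_1,\dots,s_k$, whose gain under (8) is at least*
$$\kappa^2\max\{b^2/2,\ \Phi_k/9\}.$$

*(2) For all $b,s,k,\kappa$ as above, there is a family of crowds satisfying (8) and sharing the moments $s_1=b,\ s_2=s,\ s_3,\dots,s_k$, such that every acceptance rule $w(Y)$ has gain at most*
$$\kappa^2\max\{2b^2,\ 4k^5\Phi_k\}$$
*on some member of the family.*

*Proof of (1).* For a threshold $t$ with $\eta>0$, let $M_c=\mathbb E[Y\,\mathbb I(Y\ge t)]$. By (8) and $(M_c-2t\eta)^2\ge0$,
$$G\ge\frac{\kappa^2M_c^2}{2\eta}\ge2\kappa^2t(M_c-t\eta)=2\kappa^2t\,\pi(t).\tag{9}$$
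By the first inequality, $t_0=0$ has gain at least $\kappa^2\Gamma_0$, where $\Gamma_0=b^2/2$.

For $1\le j<k$ let $u_j=s_{j+1}/s_j$ and $t_j=u_j/(j+2)$, and let $u_k=1$. With $f=(Y-t_j)_+$,
$$\mathbb E[fY^j]\ge s_{j+1}-t_js_j=\frac{j+1}{j+2}\,s_{j+1},\qquad\mathbb E[fY^{j+1}]\le s_{j+2}\le u_{j+1}s_{j+1}.$$
For $j=k-1$ the last step uses $Y\le1$. Hölder's inequality gives
$$\pi(t_j)=\mathbb Ef\ge\frac{(\mathbb E[fY^j])^{j+1}}{(\mathbb E[fY^{j+1}])^{j}}\ge\frac{s_{j+1}}{e\,u_{j+1}^{\,j}} .$$
Now $s_{j+1}=s\,u_2\cdots u_j$. By (9), the threshold $t_j$ has gain at least $\kappa^2\Gamma_j$, where
$$\Gamma_j=\frac{2\,u_js_{j+1}}{e\,(j+2)\,u_{j+1}^{\,j}}=\frac{2s\,e^{-D_j}}{e\,(j+2)} .$$
Use the threshold $t_j$, $0\le j<k$, with the largest $\Gamma_j$. Since $u_k/u_1=b/s$, Lemma 4(i) gives
$$\max_{j\ge1}\Gamma_j\ge\prod_{j\ge1}\Gamma_j^{\chi_j}\ge\frac{2}{3e^{7/4}}\,\Phi_k\ge\frac{\Phi_k}9 .$$

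*Proof of (2).* Take $X=\kappa Y$. Since $h(\kappa x)\le\kappa^2h(x)$, it suffices to treat $\kappa=1$. Let $r=s/b\in(b,1]$.

If $k^2r\ge1$, any single law with the given $b$ and $s$ will do. Indeed, Lemma 1 gives $\psi(t)\pi(t)\le\mathbb Eh(Y)\le s\le k^2\Phi_k$, and Lemma 3 applies.

Otherwise, define $L>0$ by $k^2r\,e^{LF_k}=1$, and set
$$u_1=1,\qquad u_{j+1}=u_je^{L/j!},\qquad y_0=b,\qquad y_j=rj^2u_j\quad(1\le j\le k).$$
Then $y_0<y_1=r<\dots<y_k=1$.

*Step 1: two laws with equal moments.* Let $\xi_j=1/\prod_{i\ne j}|y_j-y_i|$. A divided difference of order $k$ annihilates polynomials of lower degree, so
$$\sum_{j=0}^k(-1)^j\xi_jy_j^n=0\qquad(0\le n<k).$$
Normalize the even and the odd parts of $\xi$ to probability measures on the points $y_j$. They share their first $k-1$ moments. Their common mean is at least $r$, because the odd part is supported on $[y_1,1]$. Mix both with the point mass at $y_0=b$, in the same proportion, so that the mean becomes $r$. Call the results $Q^0$ and $Q^1$. For each $j\ge1$, one of them has no mass at $y_j$.

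For $Q\in\{Q^0,Q^1\}$, define a law of $Y$ with mass $bQ(\{y_j\})/y_j$ at $y_j$ and the remaining mass at $0$. This is possible because $y_j\ge b$. Its moments are $s_n=b\int y^{n-1}dQ$ for $n\geq1$. So the two laws share $s_1=b,\ s_2=s,\dots,s_k$. Our family consists of their mixtures.

*Step 2: the masses.* For $i,j\ge1$ we have $|y_i-y_j|\ge r|i^2-j^2|\max(u_i,u_j)$. Put $B_j=\prod_{1\le i<j}(u_i/u_j)$, which is nonincreasing in $j$. The common normalizing constant in Step 1 is at least $\xi_0$. Hence for $j\ge1$,
$$Q(\{y_j\})\le\frac{\xi_j}{\xi_0}=\prod_{\substack{1\le i\le k\\ i\ne j}}\frac{y_i-y_0}{|y_i-y_j|}\le B_j\prod_{\substack{1\le i\le k\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2(k!)^2B_j}{(k-j)!\,(k+j)!}\le2B_j .$$

*Step 3: the gain.* For $t<y\le1$ we have $\psi(t)(y-t)\le2ty$. Therefore
$$\psi(t)\pi(t)\le2tb\,Q((t,1]).$$
For $t<y_0$ this is at most $2b^2$. For $t\in[y_{j-1},y_j)$, choose the $Q$ with no mass at $y_j$. If $j=k$, the bound is zero. If $j<k$, Lemma 4(ii) gives $u_jB_{j+1}=e^{-D_j}=e^{-L}$, so
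$$\psi(t)\pi(t)\le2y_jb\cdot2kB_{j+1}\le4k^3s\,e^{-L}=4k^3s\,(k^2r)^{1/F_k}\le4k^5\Phi_k .$$
Lemma 3 completes the proof. The infimum there is attained, because $G$ is continuous in the mixing weight. ∎

For calibrated workers $b=2\mu-1$, and the theorem gives the best order of effectiveness.

**Corollary 2.** *Let workers be calibrated and $s=b^\beta$ with $1\le\beta<2$. For fixed $k$, the best worst-case value of $1/G$ for a threshold chosen from $k$ moments is $\Theta(b^{-\alpha_k})$, where*
$$\alpha_k=\min\Big\{2,\ \beta+\frac{\beta-1}{F_k}\Big\}.$$

Thus the mean and variance guarantee a polynomial saving exactly when $\beta<3/2$. Some finite number of moments guarantees one exactly when $\beta<2-1/e$. Because the constant in Theorem 2(2) is polynomial in $k$, even $b^{-o(1)}$ moments cannot improve on the limit $\min\{2,\beta+(\beta-1)/(e-1)\}$.

The earlier mean–variance bounds do not show these savings, even when $c=\theta$. On such crowds $v\le b(1-b)$, so (7) gives $\Delta>b^{-2}$, and the theorem of Ding and Zhou never certifies $\alpha<2$. The one-question rule has gain $\mu\,h(b+v/(1+b))\le4b^2$.

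## 6 Online Algorithm with Unsure Option

Ding and Zhou also consider changing the threshold from worker to worker. We call a mechanism **online** if it has a fixed budget, chooses each threshold from the earlier responses and private randomness, and aggregates the responses in any way. We return to the notation of Section 4. The results also apply to calibrated confidence, with $Y$ in place of $X$ and $a=0$.

For $0<z<1$ let
$$N(z)=\log\frac1z+\frac a{\psi(z)},\qquad U(z)=\frac{(a+b)(x^*-z)}{N(z)},\qquad W=\max\Big\{h(b),\ \sup_{0<z<1}U(z)\Big\}.$$
Let $\nu_z$ have an atom of mass $(z+a)/(N(z)\psi(z))$ at $z$, and density $2/(N(z)\psi(t))$ on $(z,1)$. Integration shows that its total mass is $1$.

**Algorithm 1** (random thresholds, with parameter $z$).

1. For each of $m$ workers, independently draw a threshold $t_i\sim\nu_z$ and record the response $o_i\in\{-1,0,1\}$.
2. Output the sign of $\sum_i\lambda(t_i)\,o_i$.

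The weight $\lambda(t_i)=\log\frac{T_i}{1-T_i}$ is the classical log-odds weight (Nitzan and Paroush, 1982), evaluated at the threshold in place of the ability.

**Theorem 3.** *(1) On every crowd in $\mathcal A$, Algorithm 1 errs with probability at most $(1-U(z))^m$.*

*(2) There is a crowd in $\mathcal A$ on which every online mechanism, even one that knows the crowd's law, errs for some $y$ with probability at least*
$$\tfrac12(1-W)^m\exp\Big(-\sqrt{2mW/(1-W)}\Big).$$

*Hence the minimax cost over $\mathcal A$ is $(1+o(1))\log(1/\delta)/\log\frac1{1-W}$ as $\delta\to0$.*

*Proof.* (1) By the definition of $\nu_z$ and (6),
$$N(z)\int\psi\pi\,d\nu_z=\mathbb E\big[(z+a)(X-z)_++(X-z)_+^2\big]=\mathbb E[(X+a)(X-z)_+]\ge(a+b)(x^*-z).\tag{10}$$
So (1) gives $\mathbb Ee^{-\lambda(t_i)Z_i}=1-\int\psi\pi\,d\nu_z\le1-U(z)$. Independence and Markov's inequality give the claim.

(2) Since $N(z)\ge(1+a)(1-z)$ and $h(b)\le b\le\omega$, we have $h(b)\le W\le\omega<1$.

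For $z\in(0,1]$, consider the measure with density $W/x^3$ on $[z,1]$ and an atom of mass $W$ at $1$. Its mass and first moment are
$$\eta_z=\frac W2\Big(1+\frac1{z^2}\Big),\qquad M_z=\frac Wz .$$
The quantity $M_z+a\eta_z$ tends to infinity as $z\to0$, and at $z=1$ it equals $(1+a)W\le a+b$. Fix $z$ with $M_z+a\eta_z=a+b$.

We have $\eta_z\le1$. Otherwise $M_z^2=2W\eta_z-W^2>2W-W^2\ge b^2$, by $W\ge h(b)$, and this would give $M_z+a\eta_z>a+b$. Put the remaining mass at $-a$. The result is a law $A'$ with mean $b$.

For $z\le t<1$, integration gives $\psi(t)\pi(t)=W$ under $A'$. For $0\le t<z$, Lemma 1 gives
$$\psi(t)\pi(t)=\psi(t)(M_z-t\eta_z)\le\eta_z-\sqrt{\eta_z^2-M_z^2}=W.$$

Next we show that the variance $v'$ of $A'$ is at least $v$. If $z=1$, then $A'$ is supported on $\{-a,1\}$ and has the largest possible variance. If $z<1$, then $(X+a)(X-z)_+=(X+a)(X-z)$ on the support of $A'$. The identities in (10) therefore give
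$$v'+(a+b)(b-z)=N(z)W\ge N(z)U(z)=v+(a+b)(b-z).$$

Mix $A'$ with the point mass at $b$ to obtain variance exactly $v$. The point mass has $\psi\pi\le h(b)\le W$, so the mixture lies in $\mathcal A$ and has $\psi\pi\le W$ everywhere. By Lemma 3, every threshold has gain at most $W$ on it. Every threshold also has $p\ge q$, because $b>0$. Lemma 2(ii) gives the bound.

The final statement follows by using simple aggregation if $W=h(b)$, and otherwise Algorithm 1 with $U(z)$ tending to $W$. ∎

Since $0<\log(1/z)<1/\psi(z)$, comparing $U(z)$ with $\omega\psi(z)(x^*-z)$ gives $V\le W$. The inequality is strict whenever $\omega h(x^*)\ge h(b)$ and $x^*<1$. For $a>0$ the same comparison gives $W\le(1+1/a)V$. So when the floor is bounded away from $1/2$, further moments and adaptivity improve the worst-case gain by at most a constant factor. For $\ell=0$ and $x^*\to0$, the choice $z=x^*/2$ asymptotically doubles the gain $\omega h(x^*)$ of the one-question rule.

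For $a=0$ the improvement can be polynomial. Here $U(z)=(s-bz)/\log(1/z)$. For $g\in(0,b]$, we have $\sup_zU\le g$ exactly when
$$s\le\inf_{0<z<1}\big(bz+g\log(1/z)\big)=g\log(eb/g).$$
Hence $W=\max\{h(b),g_0\}$, where $g_0\in(0,b]$ solves $g_0\log(eb/g_0)=s$. Taking $z=s/(eb)$ for the lower bound and using $g_0\le s$ for the upper bound,
$$\frac{(1-1/e)\,s}{\log(eb/s)}\le g_0\le\frac{s}{\log(eb/s)} .$$
When $s=b^\beta$ with $1<\beta<2$, the cost therefore has order $b^{-\beta}\log(1/b)\log(1/\delta)$. By Corollary 2, this is polynomially smaller than what any fixed threshold can guarantee from a fixed number of moments.

## 7 Numerical Examples

The table evaluates the formulas, with $\ell=0$, at the moments of the three Beta crowds simulated by Ding and Zhou. Each has $\mu=11/21$. The cost columns are upper bounds on the number of workers per unit of $\log(1/\delta)$, rounded to one decimal. They apply to every crowd with the same mean and variance.

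| Moments of | Simple aggregation, $1/h(b)$ | Threshold (3) | Theorem 1, $1/V$ | Algorithm 1, $1/U(z)$ |
|---|---|---|---|---|
| Beta(0.55, 0.5) | 881.5 | 0.638 | 13.5 | 11.9 ($z=1/4$) |
| Beta(1.1, 1) | 881.5 | 0.592 | 29.3 | 23.9 ($z=1/6$) |
| Beta(2.2, 2) | 881.5 | 0.558 | 70.7 | 52.9 ($z=1/10$) |

## 8 Conclusions

Given the mean, variance and floor of worker ability, we found the exact worst-case error exponents of the best fixed threshold and of the best online mechanism. For confidence thresholds chosen from $k$ moments, we found the optimal cost up to a factor polynomial in $k$. It remains open to determine the exact dependence on $k$, and to allow the budget to depend on the responses.
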